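# NONPARAMETRIC DISCRIMINATION: RATES IN THE TWO SENSES OF CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A random point $Z$ in $p$ dimensions comes from one of two populations $F$ and $G$, with densities $f$ and $g$, and we must say which. If the densities are known, we fix $c>0$ and decide for $F$ when $f(Z)>cg(Z)$. This is the likelihood ratio procedure $L(c)$. If they are unknown, we use independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_n$ from $G$ to build a procedure $\Delta$ which imitates $L(c)$. Three demands of increasing strength may be made:

(i) the weighted sum of the two error probabilities of $\Delta$ is near that of $L(c)$;

(ii) each error probability of $\Delta$ is near that of $L(c)$;

(iii) $\Delta$ and $L(c)$ seldom reach different decisions.

Fix and Hodges [1] called (ii) consistency in the sense of *performance characteristics*, and (iii) consistency in the sense of *decision functions*. They thought (ii) the more natural, but adopted (iii) because their proofs delivered it. They gave no rates.

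Rates for (i) have since been studied at length [2–6], and rates for (iii) are essentially those of level set estimation [7]. Suppose the densities are bounded away from zero, have Hölder smoothness $\beta>1$, and are such that $f-cg$ crosses zero with a slope bounded below. The familiar rates are then $n^{-2\beta/(2\beta+p)}$ for (i) and $n^{-\beta/(2\beta+p)}$ for (iii).

Demand (ii) seems to have been left aside, and these results only place its rate somewhere between the other two. In Neyman–Pearson classification [8] one error probability is prescribed, whereas here both are unknown. Chen and Gao [9] estimate integrals over unknown level sets, and for sufficiently smooth functions find the optimal rate $n^{-\beta/(2\beta+1)}$. That is not a limit for (ii), which concerns the behavior of $\Delta$ averaged over the samples.

We work under the assumptions just named, on a torus, with $\beta$ and the bounds known. We show that the best exponent for (ii) is

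$$\gamma=\min\Big\{\frac{\beta^2}{2\beta+p},\ \frac{2\beta}{2\beta+p},\ \frac{\beta}{\beta+1}\Big\}.$$

We also find every pair of exponents that one procedure can attain in (ii) and (iii) together. For $p\ge2$ the two best rates are compatible. For $p=1$ they are not: a procedure with the best rate in (iii) has no better exponent in (ii) than in (iii). The rate $n^{-\gamma}$ is exact except when the first term alone gives the minimum. There our bounds differ by a factor $(\log n)^\beta$, which we have not removed.

Section 2 states the result, Section 3 proves the lower bounds, and Section 4 constructs a procedure which meets them. Section 5 treats the nearest neighbor procedure of [1] when $c=1$ and $\beta\ge2$, and shows that it has the best rate in (ii) only for $p=1$, $\beta=2$.

## 2. The two notions of consistency.

To avoid edge effects, we take as sample space the unit cube with opposite faces identified. Put $\varphi=f-cg$. Fix $\beta>1$, and let $r$ be the largest integer less than $\beta$. Let $\|f\|_\beta$ be the largest of the supremum norms of the derivatives of $f$ of order at most $r$, and of the Hölder constants, with exponent $\beta-r$, of those of order $r$. The class $\mathcal C=\mathcal C(\beta,K)$ consists of the pairs of densities with

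$$\|f\|_\beta,\ \|g\|_\beta\le K,\qquad f,\ g\ge 1/K,\qquad |\varphi|+|\nabla\varphi|\ge 1/K .$$

Throughout, $K$ is sufficiently large in terms of $\beta,p,c$, and $n$ is sufficiently large. Constants $C$ may change from line to line. They may depend on $\beta,p,c,K$ and on any moment order $q$ in use, but not on $n$, the procedure or the densities. We write

$$h=n^{-1/(2\beta+p)},\qquad \varepsilon=h^\beta,\qquad\text{so that}\quad n\varepsilon^2h^p=1 .$$

A procedure $\Delta$, possibly randomized, is described by the probability $\psi(z)$, given the samples, that it decides for $F$ at $z$. For $L(c)$ this is $\psi^*=1\{\varphi>0\}$. As in [1], $P_1$ and $P_2$ are probabilities when $Z$ comes from $F$ and from $G$.

**Definition 1.** The discrepancy in performance characteristics is

$$e_1=\max_{i=1,2}\big|P_i(\Delta\text{ decides }F)-P_i(L(c)\text{ decides }F)\big| .$$

**Definition 2.** The discrepancy in decision functions is

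$$e_2=\max_{i=1,2}P_i\big(\Delta\text{ and }L(c)\text{ disagree}\big).$$

Let $e_0$ be the excess of $P_1(\text{error})+cP_2(\text{error})$ over its value for $L(c)$. Then $e_1\le e_2$, and

$$e_0=E\int|\psi-\psi^*||\varphi|=c\,E\int(\psi-\psi^*)g-E\int(\psi-\psi^*)f\le(1+c)e_1. \tag{1}$$

A bar, as in $\bar e_1$, denotes the supremum over $\mathcal C$.

**Theorem 1.** *Let $\beta>1$, $p\ge1$, $c>0$, and let $K$ be sufficiently large.*

*(a) We have*
$$C^{-1}n^{-\gamma}(\log n)^{-\beta}\le\inf_\Delta\bar e_1\le Cn^{-\gamma}.$$
*The logarithm may be deleted if $\gamma=2\beta/(2\beta+p)$ or $\gamma=\beta/(\beta+1)$, and in particular whenever $\beta\ge2$.*

*(b) Let $\alpha_1,\alpha_2>0$. There is a sequence of procedures with $\bar e_1=O(n^{-\alpha_1})$ and $\bar e_2=O(n^{-\alpha_2})$ if and only if*
$$\alpha_1\le\gamma,\qquad \alpha_2\le\frac{\beta}{2\beta+p},\qquad \alpha_1\le\beta(1-2\alpha_2). \tag{2}$$

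The proof is completed in Section 4.

**Remarks.** (1) For $p\ge2$ we have $\gamma=\beta\min(\beta,2)/(2\beta+p)$, and the last condition in (2) follows from the others.

(2) For $p=1$ we have $\gamma=\beta^2/(2\beta+1)$ when $\beta\le(1+\sqrt5)/2$, and $\gamma=\beta/(\beta+1)$ otherwise. The best decision rate, $\alpha_2=\beta/(2\beta+1)$, forces $\alpha_1\le\alpha_2$.

(3) The separate error probabilities can converge as fast as their weighted sum if and only if $p\ge2$ and $\beta\ge2$. For $p=1$, $\beta=2$, the best exponents in (i), (ii), (iii) are $4/5$, $2/3$, $2/5$.

(4) Observations can always be discarded. Hence the theorem also holds for sample sizes $m,n$ with $m/n$ bounded away from $0$ and $\infty$, as in [1].

## 3. Limits which no procedure can pass.

The performance characteristic of any procedure is a polynomial in the densities. We first bound it off the real axis.

**Lemma 2.** *Let $f$ be a positive density, let $\int\eta=0$, and let $S$ be a bounded statistic. For complex $\theta$ put*
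$$\Phi(\theta)=E_f\Big[S\prod_{j=1}^n\Big(1+\theta\frac{\eta(X_j)}{f(X_j)}\Big)\Big].$$
*This is the mean of $S$ under $f+\theta\eta$ whenever that is a density. Suppose $\rho\sup|\eta/f|\le1$ and $n\rho^2\int\eta^2/f\le A$. Then, for $q\ge2$ and $|\theta|\le\rho$,*
$$|\Phi(\theta)|\le C(q,A)\,\big(E_f|S|^{q/(q-1)}\big)^{1-1/q}.$$

*Proof.* For complex $|x|\le1$ we have $|1+x|^q\le1+q\,\mathrm{Re}\,x+C_q|x|^2$. Since $\int\eta=0$, the $q$th absolute moment of the product is at most $(1+C_qA/n)^n$. Apply Hölder's inequality. ∎

In the rest of this section $g\equiv1$. Write $x=(y,u)$, where $y$ is the first coordinate. Fix a smooth positive density $f^\circ$ which depends only on $y$, equals $c+y$ near $y=0$, and takes the value $c$ only with nonzero slope. Let $e_0^\circ,e_2^\circ$ be the values of $e_0,e_2$ at the pair $(f^\circ,1)$.

**Theorem 3.** *The following hold for every procedure.*

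*(a) $\bar e_0\ge C^{-1}\varepsilon^2$ and $\bar e_2\ge C^{-1}\varepsilon$.*

*(b) $\bar e_1\ge C^{-1}(\varepsilon/\log n)^\beta$.*

*(c) For each $q\ge2$ there is $\delta>0$, independent of $n$ and the procedure, such that $\bar e_1\ge w^\beta/4$ whenever*
$$n^{-1}\le w\le\delta n^{-1/(2\beta+1)}\qquad\text{and}\qquad nw\,\min\{e_0^\circ,\ (e_2^\circ)^{2-2/q}\}\le\delta .$$

*Proof.* Part (a) is Assouad's familiar argument, included for completeness. The idea of (b) is that a ripple in $f$, finer than the uncertainty in the position of the boundary, makes the characteristic of $L(c)$ oscillate faster than that of any procedure can. We detect this by matching moments, as in [10]; compare the limits on bias reduction for functionals of finite smoothness in [11]. Part (c) is a bias–variance inequality of the kind studied in [12, 13].

Let $\omega$ be smooth, even and supported in $[-1,1]$, with $\omega=1$ on $[-\frac12,\frac12]$ and $\int\omega=0$. Divide the range of $u$ into cubes of side $1/\lfloor1/h\rfloor$; there are at most $n$ of them. By rescaling one fixed smooth function, obtain functions $0\le\zeta_i\le1$ such that $\zeta_i$ is supported in the $i$th cube and equals $1$ on three quarters of it. When $p=1$ there is one cube, $\zeta_1=1$, and integration over $u$ is omitted.

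Each perturbation of $f^\circ$ used below has integral zero. It is a sum of at most two terms whose derivatives of order $j\le r+1$ are $O(\sigma^{\beta-j})$, each for some scale $\sigma\to0$. Its norm $\|\cdot\|_\beta$ is therefore bounded, and it tends to zero together with its gradient. So the perturbed pair belongs to $\mathcal C$. Near $y=0$ the function $\varphi$ increases in $y$ and has a single zero $b(u)$. Put $T=\int\psi$ and $T^\circ=\mathrm{vol}\{f^\circ>c\}$. Then

$$P_2(\Delta\text{ decides }F)=ET,\qquad P_2(L(c)\text{ decides }F)=T^\circ-\int b(u)\,du. \tag{3}$$

(a) Take $f=f^\circ-\omega(y/h)\sum\theta_i\zeta_i(u)$, with $\theta_i\in\{0,\varepsilon\}$. On the set where $\zeta_i=1$ and $\varepsilon/3<y<2\varepsilon/3$, we have $|\varphi|\ge\varepsilon/3$, and the two values of $\theta_i$ call for opposite decisions. Changing $\theta_i$ changes the law of the samples by a Kullback–Leibler divergence at most $Cn\varepsilon^2h^p=C$. At each point of this set, the two probabilities of disagreeing with $L(c)$ therefore sum to at least $\frac12e^{-C}$. The sets have total volume $\varepsilon/4$. Averaging over $\theta$ proves (a).

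(b) Put $\nu=\lceil(\beta+2)\log_2n\rceil$ and $t=\varepsilon/\nu$. Take

$$f=f^\circ+\omega(y/h)\Big[t^\beta\sin(\pi y/t)-\sum\theta_i\zeta_i(u)\Big],\qquad 0\le\theta_i\le2\varepsilon .$$

Let $J$ be binomial $(\nu,\frac12)$. Let $\mu_+$ and $\mu_-$ be the laws of $(J+\frac12)t$ given that $J$ is even and odd, respectively. Integration against $\mu_+-\mu_-$ is a $\nu$th difference, so for smooth $\Phi$,

$$\Big|\int\Phi\,d(\mu_+-\mu_-)\Big|\le2^{1-\nu}t^\nu\sup_{[0,2\varepsilon]}|\Phi^{(\nu)}|. \tag{4}$$

In particular $\mu_+$ and $\mu_-$ have the same mean. We compare the two priors under which the $\theta_i$ are independent with common law $\mu_+$, or with common law $\mu_-$.

In the $i$th cube, $b+t^\beta\sin(\pi b/t)=\theta_i\zeta_i$. Hence $|b-\theta_i\zeta_i|\le t^\beta$, and

$$b=\theta_i\zeta_i-t^\beta\sin(\pi\theta_i\zeta_i/t)+O(t^{2\beta-1}).$$

Where $\zeta_i=1$, the sine is $+1$ under $\mu_+$ and $-1$ under $\mu_-$. The two prior means of $\int b\,du$ therefore differ by at least

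$$2t^\beta\big(\tfrac34-\tfrac14\big)-O(t^{2\beta-1})\ge t^\beta/2 .$$

Now regard $ET$ as a function $\Phi$ of one $\theta_i$, with the others fixed. Apply Lemma 2 with $\eta=-\omega(y/h)\zeta_i(u)$ and $\rho=3\varepsilon$. It gives $|\Phi|\le C$ on the disc of radius $3\varepsilon$. By Cauchy's inequality, $|\Phi^{(\nu)}|\le C\nu!\,\varepsilon^{-\nu}$ on $[0,2\varepsilon]$, so (4) is at most $C2^{-\nu}$. Changing the prior one coordinate at a time, we find that the two prior means of $ET$ differ by at most $Cn2^{-\nu}=o(t^\beta)$. By (3), $2\bar e_1\ge t^\beta/2-o(t^\beta)$.

(c) Take $\eta=w^\beta\omega(y/w)$. Adding $\eta$ to $f^\circ$ moves the zero to $b=-w^\beta$. Apply Lemma 2 at $f^\circ$, with $S=T-T^\circ$. By (3),

$$|\Phi(0)|\le\bar e_1,\qquad|\Phi(1)-w^\beta|\le\bar e_1 .$$

We need two bounds for $S$ under $f^\circ$. First, $|S|\le1$ and $E|S|\le e_2^\circ$. Second, $\mathrm{vol}\{|\varphi|\le\sigma\}\le C\sigma$, so that

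$$|S|\le C\sigma+\sigma^{-1}\int|\psi-\psi^*||\varphi|\qquad\text{for all }\sigma>0.$$

Minimizing over $\sigma$ gives $ES^2\le Ce_0^\circ$.

Let $\rho$ be a small fixed multiple of $(nw^{2\beta+1})^{-1/2}$. The hypotheses of the lemma hold because $nw\ge1$, and $\rho\ge2$ if $\delta$ is small. We use the lemma once with exponent $2$ and once with exponent $q$, and then apply Schwarz's lemma to $\Phi-\Phi(0)$. This gives

$$|\Phi(1)-\Phi(0)|\le C\rho^{-1}\min\{(e_0^\circ)^{1/2},(e_2^\circ)^{1-1/q}\}\le C\delta^{1/2}w^\beta .$$

For small $\delta$ the right side is at most $w^\beta/2$, and hence $2\bar e_1\ge w^\beta/2$. ∎

## 4. A procedure which attains the limits.

**Theorem 4.** *Let $h^{\min(\beta,2)}\le t\le h$, and put $v=\varepsilon^2+1/(nt)$. There is a procedure, depending on $\beta$, $K$ and $t$, with*
$$\bar e_0\le Cv,\qquad\bar e_2\le C\sqrt v,\qquad\bar e_1\le C(t^\beta+v).$$

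*Proof.* We first estimate the boundary in the usual way. We then estimate, with very small bias, the $G$-probability misplaced by this boundary, and shift the boundary to compensate. The noise in the shift enters the error probabilities only through its square. The estimate uses a second order correction with a hyperbolic choice of bandwidths, a device from the theory of higher order influence functions [14].

Note that $t\ge\varepsilon$, $t\ge h^2$, and $\varepsilon^{\min(\beta,2)}\le t^\beta\le\varepsilon$. Divide each sample into five parts of size $\lfloor n/5\rfloor$. We write $A=O_*(a)$ if $(E|A|^q)^{1/q}\le C_qa$ for every $q$, uniformly in the densities and in any spatial argument. Such bounds may be multiplied, and integrated over bounded sets.

Let $Q$ be a smooth kernel supported in $[-1,1]^p$, with integral $1$ and vanishing moments of orders $1,\dots,r$. Put $Q_\sigma(x)=\sigma^{-p}Q(x/\sigma)$ and $\varphi_\sigma=Q_\sigma*\varphi$. Then

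$$|\varphi_\sigma-\varphi|\le C\sigma^\beta,\qquad|\nabla\varphi_\sigma-\nabla\varphi|\le C\sigma^{\beta-1}. \tag{5}$$

From any one part we can form kernel estimates $\hat f_\sigma,\hat g_\sigma$, and the unbiased estimate $\hat\varphi_\sigma=\hat f_\sigma-c\hat g_\sigma$ of $\varphi_\sigma$. By Rosenthal's inequality, at each fixed point,

$$\hat\varphi_h-\varphi=O_*(\varepsilon),\qquad\hat g_h-g=O_*(\varepsilon),\qquad|\nabla\hat\varphi_h-\nabla\varphi|=O_*(h^{\beta-1}). \tag{6}$$

*Step 1: local coordinates.* Put $\kappa=1/(8K\sqrt p)$. Choose $\rho<1/4$ so that, throughout $\mathcal C$, each first derivative of $\varphi$ varies by at most $\kappa$ on any cube of half-side $\rho$. Let $\Lambda$ be a common Lipschitz constant of the functions $\varphi$ for the maximum norm. Choose $d\le\rho$ with $4\Lambda d\le\min\{\kappa\rho/2,\ 1/(2K)\}$. Fix a finite smooth partition of unity $\{\chi_i\}$, with $\chi_i$ supported in a cube of half-side $d$ and center $z_i$.

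Compute $\hat\varphi_h$ from the first part. Call $i$ *active* if $|\hat\varphi_h(z_i)|\le2\Lambda d$. For active $i$, use coordinates $(y,u)$ centered at $z_i$, where $y$ is the signed coordinate direction in which $\hat\varphi_h$ increases fastest at $z_i$. Below, $u$ ranges over $[-d,d]^{p-1}$.

By (6), except with probability $C/n$, at every $z_i$ the error in $\hat\varphi_h$ is at most $\Lambda d/2$ and the errors in its first derivatives are at most $\kappa$. Since $1/n\le v$, we may condition on a first part for which this is so. Two facts follow.

- If $i$ is inactive, then on the support of $\chi_i$ the function $\varphi$ has the sign of $\hat\varphi_h(z_i)$, and $|\varphi|\ge\Lambda d/2$.
- If $i$ is active, then $|\varphi(z_i)|\le1/(2K)$, so some first derivative at $z_i$ has size at least $4\kappa$. Thus $\partial_y\varphi\ge2\kappa$ at $z_i$, and $\partial_y\varphi\ge\kappa$ on the cube of half-side $\rho$. As $|\varphi(0,u)|\le4\Lambda d$, there is exactly one zero $y=b(u)$ in $[-\rho,\rho]$, and $|b(u)|\le\rho/2$.

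If no index is active, the signs of $\hat\varphi_h(z_i)$ reproduce $L(c)$ exactly. Assume that some index is active. We suppress $i$ where possible.

*Step 2: a preliminary boundary.* From the second part put

$$\hat b(u)=-\rho+\text{length}\{y\in[-\rho,\rho]:\hat\varphi_h(y,u)\le0\},\qquad s(u)=b(u)-\hat b(u).$$

The signs of $\hat\varphi_h$ and $\varphi$ can differ only where $|\hat\varphi_h-\varphi|\ge\kappa|y-b|$. By (6) and the inequalities of Markov and Minkowski,

$$(E|s|^q)^{1/q}\le\int\min\{1,\ C\varepsilon^2/|y-b|^2\}\,dy\le C\varepsilon .$$

Thus $s=O_*(\varepsilon)$. Let $x(u)=(\hat b(u),u)$. From the third part put

$$a(u)=\max\{\kappa,\ \partial_y\hat\varphi_h(x(u))\},\qquad\Gamma(u)=\chi(x(u))\,\tilde g(u),$$

where $\tilde g(u)$ is $\hat g_h(x(u))$ truncated to $[1/K,K]$. Write $A=\varphi(x(u))$ and $B=\partial_y\varphi(x(u))$. Then $A=O_*(\varepsilon)$, $B\ge\kappa$, and $B-a=O_*(h^{\beta-1})$.

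Taylor's formula gives $0=A+sB+O(|s|^{\min(\beta,2)})$. We also have the identity

$$\frac1B=\frac2a-\frac B{a^2}+\frac{(B-a)^2}{a^2B}.$$

Since $3\beta-2\ge\beta\min(\beta,2)$, we have $\varepsilon h^{2\beta-2}\le t^\beta$. Therefore

$$s=A\Big(\frac B{a^2}-\frac2a\Big)+O_*(t^\beta). \tag{7}$$

*Step 3: estimating the misplaced probability.* Put $h_l=2^{-l}h$, and choose $\ell\ge0$ with $t\le h_\ell<2t$. For $0\le l\le\ell$ let $w_l=h_{\ell-l}$, so that $2^lt\le w_l<2^{l+1}t$. Evaluating at $x(u)$, define

$$A_0=\varphi_h,\qquad A_l=\varphi_{h_l}-\varphi_{h_{l-1}}\quad(l\ge1),\qquad B_l=\partial_y\varphi_{w_l}.$$

Let $\hat A_l$ be the corresponding kernel estimates from the fourth part, and $\hat B_l$ those from the fifth. With $\sum_i$ running over the active indices, put

$$D=\sum_i\int\Gamma\sum_{l=0}^{\ell}\hat A_l\Big(\frac{\hat B_l}{a^2}-\frac2a\Big)\,du .$$

Let $D_0$ be the conditional mean of $D$ given the first three parts. It is obtained by removing the hats. By (5), $\sum_lA_l=A+O(t^\beta)$ and $A_l=O_*(h_l^\beta)$. Also

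$$\sum_l|A_l||B_l-B|=O_*\Big(\sum_lh_l^\beta w_l^{\beta-1}\Big)=O_*\Big(\varepsilon t^{\beta-1}\sum_l2^{-l}\Big)=O_*(t^\beta).$$

With (7), this gives

$$D_0=\sum_i\int\Gamma s\,du+O_*(t^\beta). \tag{8}$$

To bound the variance, let $V(u)$ and $x(u)$ be fixed and let $j\in\{0,1\}$. We claim that

$$\mathrm{Var}\int V(u)\,\partial_y^j\hat\varphi_\sigma(x(u))\,du\le\frac{C}{n\sigma^{1+2j}}\int V^2du. \tag{9}$$

For one observation $X$, put $J(u)=|\partial_y^jQ_\sigma(x(u)-X)|$. Then $\int J\,du\le C\sigma^{-1-j}$ and $EJ(u)\le C\sigma^{-j}$. So (9) follows from $(\int|V|J)^2\le\int J\cdot\int V^2J$. No regularity of $\hat b$ is needed.

In each system of coordinates, the $l$th term of $D-D_0$ is

$$\int\Gamma(\hat A_l-A_l)\Big(\frac{B_l}{a^2}-\frac2a\Big)du+\int\frac{\Gamma\hat A_l}{a^2}(\hat B_l-B_l)\,du .$$

By (9), the first integral has mean square at most $C/(nh_l)$. The square roots of these bounds sum to at most $C(nt)^{-1/2}$.

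For the second integral, note that $E\hat A_l^2\le C\varepsilon^2+C/(nh_l^p)\le C\varepsilon^22^{lp}$. Apply (9) conditionally on the first four parts. Since $\varepsilon\le t$, the mean square is at most

$$\frac{C\varepsilon^22^{lp}}{nw_l^3}\le\frac{C}{nt}\,2^{l(p-3)} .$$

For $p\le2$ this is at most $Cv2^{-l}$. For $p\ge3$ the same bound holds, because $t\ge h^2$ gives $1/(nt)\le\varepsilon^2h^{p-2}$ and $2^l\le1/h$. Summing square roots, we obtain $E(D-D_0)^2\le Cv$. By (8), $D_0=O_*(\varepsilon)$, and so

$$ED^2\le Cv. \tag{10}$$

*Step 4: the shift.* Put $\bar\Gamma=\sum_i\int\Gamma\,du$. We show that it is bounded below with high probability.

The zero set $\Sigma$ of $\varphi$ is a hypersurface on which the inactive $\chi_i$ vanish. Within the support of an active $\chi_i$, it lies in the graph of $b$, whose slope is bounded. Hence

$$\sum_i\int\chi_i(b(u),u)\,du\ge C^{-1}\mathrm{area}(\Sigma)\ge C^{-1}(2d)^{p-1},$$

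with counting measure in place of area when $p=1$. Since $\tilde g\ge1/K$, there is a constant $\Gamma_0>0$ with $\bar\Gamma\ge2\Gamma_0-O_*(\varepsilon)$. Thus $P(\bar\Gamma<\Gamma_0)\le C/n$. Put

$$\tau=D/\max(\bar\Gamma,\Gamma_0).$$

By (10) and the Cauchy–Schwarz inequality,

$$E\tau^2\le Cv,\qquad E|\tau\bar\Gamma-D|\le Cv. \tag{11}$$

The procedure is as follows. Given $z$, choose the index $i$ with probability $\chi_i(z)$. If $i$ is inactive, decide for $F$ when the first-part estimate $\hat\varphi_h(z_i)$ is positive. If $i$ is active, decide for $F$ when $y>\hat b(u)+\tau$.

This disagrees with $L(c)$ only for active $i$ and $y$ between $b$ and $\hat b+\tau$, where $|\varphi|\le\Lambda|s-\tau|$. Hence $e_0\le Cv$ and $e_2\le C\sqrt v$.

Finally, regard $\chi g$ as a Lipschitz function of $y$ vanishing outside $[-d,d]$. Then

$$\int(\psi-\psi^*)g=\sum_i\int\!\!\int_{\hat b+\tau}^{b}\chi g\,dy\,du=\sum_i\int\Gamma s\,du-\tau\bar\Gamma+R,$$

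where

$$|R|\le C\sum_i\int\big(s^2+\tau^2+|\tilde g(u)-g(x(u))|^2\big)\,du .$$

Thus $E|R|\le Cv$. Taking expectations and using (8), (11) and $ED=ED_0$, we get

$$\Big|E\int(\psi-\psi^*)g\Big|\le C(t^\beta+v).$$

By (1), the same bound holds with $f$ in place of $g$. ∎

*Proof of Theorem 1.* Suppose (2) holds, and take $t=\min\{h,n^{-\alpha_1/\beta}\}$. This is admissible in Theorem 4 because $\alpha_1\le\gamma$. We have $t^\beta\le n^{-\alpha_1}$ and $\varepsilon^2\le\min\{n^{-\alpha_1},n^{-2\alpha_2}\}$. If $t=h$, then $1/(nt)\le\varepsilon^2$. Otherwise $1/(nt)=n^{-(1-\alpha_1/\beta)}$, and (2) gives $1-\alpha_1/\beta\ge\max\{\alpha_1,2\alpha_2\}$. This proves sufficiency in (b). Taking $\alpha_1=\gamma$ and $\alpha_2$ small proves the upper bound in (a).

For the lower bound in (a), the first two terms of $\gamma$ come from Theorem 3(b), and from Theorem 3(a) together with (1). For the third, suppose $\bar e_1\le n^{-\beta/(\beta+1)}$. By (1), Theorem 3(c) applies with $w$ a small fixed multiple of $n^{-1/(\beta+1)}$. It gives $\bar e_1\ge C^{-1}n^{-\beta/(\beta+1)}$.

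The first two conditions in (2) are now seen to be necessary, by part (a) and Theorem 3(a). Suppose they hold but $\alpha_1>\beta(1-2\alpha_2)$. Choose $\xi$ with

$$1-2\alpha_2<\xi<\min\{1,\alpha_1/\beta\}.$$

Then $\xi>1/(2\beta+1)$. Choose $q$ with $1-\xi<2\alpha_2(1-1/q)$. If $\bar e_2=O(n^{-\alpha_2})$, then Theorem 3(c) applies with $w=n^{-\xi}$. It gives $\bar e_1\ge n^{-\beta\xi}/4$, which is not $O(n^{-\alpha_1})$. ∎

**Remark.** Knowledge of $\beta$ cannot in general be dispensed with. Let $p=1$ and $(1+\sqrt5)/2\le\beta<\beta'$. A procedure with the best order of $\bar e_1$ over $\mathcal C(\beta',K)$ has $e_0^\circ=O(n^{-\beta'/(\beta'+1)})$. Apply Theorem 3(c) with $w$ a small multiple of $\min\{n^{-1/(\beta'+1)},n^{-1/(2\beta+1)}\}$. It shows that the procedure misses the best rate over $\mathcal C(\beta,K)$ by a power of $n$.

## 5. The nearest neighbor procedure.

It remains to locate the procedure of [1] relative to these limits. We take $c=1$ and $k=2j-1$. The procedure then decides for $F$ when the $X$'s form a majority of the $k$ observations nearest to $z$ in the ordinary distance.

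**Theorem 5.** *Let $c=1$, $\beta\ge2$, and let $K$ be sufficiently large. If $k$ is odd and $k/n\to0$, the nearest neighbor procedure satisfies*
$$C^{-1}\big(k^{-1}+(k/n)^{2/p}\big)\le\bar e_1\le C\big(k^{-1}+(k/n)^{2/p}\big).$$

*Proof.* We use the well-known fact [15] that the $X$'s have the majority exactly when the $j$th nearest $X$ is closer than the $j$th nearest $Y$.

Let $U$ be the $F$-probability of the ball about $z$ reaching to the $j$th nearest $X$. Let $S$ be the ball reaching to the $j$th nearest $Y$, with radius $R$, and put $V=G(S)$. Whatever $z$ may be, $U$ and $V$ are independent, and each is distributed as the $j$th of $n$ uniform order statistics. Also $V$ is of exact order $R^p$. Put

$$W=\log(U/V),\qquad\lambda=\log(f/g),\qquad\lambda_S=\log\big(F(S)/G(S)\big).$$

The decision is for $F$ exactly when $W<\lambda_S$. By Taylor's formula and the symmetry of $S$,

$$|\lambda_S-\lambda(z)|\le CV^{2/p}. \tag{12}$$

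The variable $-\log U$ is distributed as $\sum_{i=j}^n\xi_i/i$, with independent standard exponential $\xi_i$. Hence $W$ is symmetric, $EW^2$ is of exact order $1/k$, and $EW^4\le C/k^2$. For fixed $x>0$, $EV^x$ is of exact order $(k/n)^x$.

Let $H(\sigma)=F\{\lambda>\sigma\}$. We claim that, uniformly over $\mathcal C$,

$$H(\sigma)=H(0)+\sigma H'(0)+O(\sigma^2),\qquad|H'(0)|\le C. \tag{13}$$

Use the coordinates of Step 1, computed from $\varphi$ itself. For small $\sigma$, the contributions of inactive indices do not change. For an active index, the root of $f=e^\sigma g$ is

$$b+\sigma\,(g/\partial_y\varphi)(b,u)+O(\sigma^2).$$

Since $\chi f$ is Lipschitz, (13) follows for small $\sigma$, and $H'(0)<0$ if $\varphi$ has a zero. For other $\sigma$ it is trivial. The same argument applies with $G$ in place of $F$.

By (12), $P_1(\Delta\text{ decides }F)$ lies between the two numbers $EH(W\pm CV^{2/p})$, and likewise for $P_2$. As $EW=0$, (13) gives the upper bound.

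For the lower bound we use two pairs of the form $f=1+\vartheta$, $g=1-\vartheta$, where $\vartheta$ depends on the first coordinate $y$.

First take $\vartheta=\frac12\sin2\pi y$. By symmetry, the average of $\vartheta$ over any ball about $z$ has modulus at most $|\vartheta(z)|$. For $0<y<1/4$, the procedure therefore disagrees with $L(1)$ whenever $W>Cy$. By the Paley–Zygmund inequality, $P(W>\delta k^{-1/2})\ge\delta$ for some fixed $\delta>0$. Integrating $|\varphi|$ over $0<y<C^{-1}k^{-1/2}$ gives $e_0\ge C^{-1}/k$. By (1),

$$\bar e_1\ge C^{-1}/k. \tag{14}$$

Next take $\vartheta=\frac12\cos2\pi y+\frac18\cos4\pi y$. Its zeros are simple, and $\vartheta''>0$ at both of them. So there is $\delta>0$ such that $\lambda_S\ge\lambda(z)+\delta V^{2/p}$ whenever $R\le\delta$ and $z$ is within $\delta$ of a zero.

Suppose that $\lambda_S\le W<\lambda(z)+\delta V^{2/p}$. Then either $R>\delta$, or else $|\lambda(z)|\ge C^{-1}$ while $|W-\lambda(z)|\le CV^{2/p}$ by (12). In both cases $W^2+V^{4/p}\ge C^{-1}$. By Markov's inequality and (13),

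$$\begin{aligned}
P_1(\Delta\text{ decides }F)&\ge EH(W-\delta V^{2/p})-CE(W^2+V^{4/p})\\
&\ge H(0)+C^{-1}(k/n)^{2/p}-C/k-C(k/n)^{4/p}.
\end{aligned}$$

Since $k/n\to0$, this and (14) give the lower bound. ∎

In the setting of Theorem 5, a user who cares about the two error probabilities separately should take $k$ of order $n^{2/(p+2)}$, which gives the rate $n^{-2/(p+2)}$. This $k$ is much smaller than the order $n^{4/(p+4)}$ recommended for the total risk [6], which here gives only $n^{-2/(p+4)}$. On the line, with $\beta=2$, the choice $k\asymp n^{2/3}$ gives the rate $n^{-2/3}$, and by Theorem 1 no procedure does better. For every other $p\ge1$ and $\beta\ge2$, the procedure of Section 4 is better by a power of $n$.
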